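# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE LINEAR APPROXIMATION METHOD WITH CONTINUATION

Claude

*Autonomous unpublished manuscript*

## Abstract

You and Zhu proved that the linear approximation method for variational inequalities, combined with continuation, converges globally. They assume a continuous solution curve, a uniform norm-contraction condition along it, and damping factors bounded away from zero. We give a short direct proof under the same assumptions. The iterates stay in a tube around the curve, so one step at each node of any sufficiently fine partition is enough, and no intermediate convergence argument is needed. We also give short proofs of their results on smooth strongly monotone problems and on inexact iteration under a contraction condition with errors tending to zero.

## § 1. Introduction

Throughout, $C\subset R^n$ is nonempty, closed and convex. For $f:C\to R^n$, a point $x^*\in C$ solves $VI(C,f)$ if

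$$\langle x-x^*,f(x^*)\rangle\ge 0,\qquad \forall x\in C. \tag{1}$$

The linear approximation method replaces $f$ at each step by an affine map, using a matrix $A(x)$ in the role of the Jacobian.

*Algorithm 1.* From $x^k\in C$, find a solution $y^{k+1}$ of $VI\big(C,\,f(x^k)+A(x^k)(\,\cdot-x^k)\big)$ and put

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_k y^{k+1},\qquad 0<\alpha_k\le 1 .$$

Pang and Chan [3] proved local convergence for $\alpha_k\equiv1$ under a norm-contraction condition. You and Zhu [4] considered two further questions: how to make the method global by continuation, and whether the subproblems may be solved inexactly.

Their main theorem [4, Theorem 2] answers the first question. Its proof applies a damped version of the Pang–Chan theorem at every parameter value $t$, obtaining a radius of convergence $\delta_t$. For the essential bound $\inf_t\delta_t>0$, it refers the reader to the construction inside the proof in [3]. It then uses convergence at each node to select the number of steps taken there.

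We replace this chain by a single invariant. In a norm that moves with $t$, one step reduces the error from $\rho$ to at most $q\rho$, and a small change of $t$ adds at most $(1-q)\rho$. No local convergence theorem, family of radii or selection of step counts is required. The norm is taken from $A$ itself, so the auxiliary matrix $G(t)$ of [4] need not be continuous.

The ingredients have precedents. The lemma below is the standard first step of the norm-contraction argument of [3]. One Newton step per node is classical for equations [2, § 10.4], [5], and neighborhoods measured in a moving norm are familiar from interior-point methods [6]. Contraction is balanced against the drift of the solution in [7, 8], under smoothness and strong regularity, and in [9, 10], where contraction in a fixed norm is assumed. Our contribution is a brief, complete argument of this kind under the hypotheses of [4].

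We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Positive definite matrices need not be symmetric. For such a matrix $G$, put $\tilde G=\frac12(G+G^T)$ and $\|z\|_G=\langle z,Gz\rangle^{1/2}$. The Cauchy–Schwarz inequality gives

$$\langle z,w\rangle\le\|z\|_G\,\|\tilde G^{-1}w\|_G. \tag{2}$$

The only result on variational inequalities that we quote is the classical existence theorem.

**Theorem 1** (Stampacchia [1]). *Let $g:C\to R^n$ be continuous and strongly monotone, that is, $\langle x-y,g(x)-g(y)\rangle\ge r\|x-y\|^2$ on $C$ for some $r>0$. Then $VI(C,g)$ has exactly one solution.*

The main theorem needs only the affine case $g(x)=Ax+p$, which is elementary. The solutions are the fixed points of $x\mapsto P_C(x-\tau g(x))$, where $P_C$ is the projection onto $C$. This map is a contraction for small $\tau>0$, since $\|I-\tau A\|^2\le1-2\tau r+\tau^2\|A\|^2$.

**Lemma.** *Let $x^*$ solve $VI(C,f)$, let $y\in C$, and let $A$ be positive definite. Then $VI\big(C,\,f(y)+A(\,\cdot-y)\big)$ has a unique solution $u$, and $e=u-x^*$ satisfies*

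$$\langle e,Ae\rangle\le\langle e,\ f(x^*)-f(y)-A(x^*-y)\rangle. \tag{3}$$

*Proof.* Theorem 1 gives existence and uniqueness. Add $\langle e,f(x^*)\rangle\ge0$ to $\langle -e,\,f(y)+A(u-y)\rangle\ge0$, and substitute $u-y=(x^*-y)+e$. Q.E.D.

Continuation is treated in § 2 and inexact iteration in § 3.

## § 2. Globally Convergent Iteration

Let $H:C\times[0,1]\to R^n$ be a homotopy. A solution $x(0)$ of $VI(C,H(\cdot,0))$ is known, and a solution of $VI(C,H(\cdot,1))$ is sought. Take a partition

$$0=t_0<t_1<\dots<t_N=1 \tag{4}$$

and positive integers $m_1,\dots,m_{N-1}$.

*Algorithm 2.* Put $x^{1,0}=x(0)$. At node $i$, generate $x^{i,1},x^{i,2},\dots$ from $x^{i,0}$ by Algorithm 1, using the map $H(\cdot,t_i)$, the matrices $A(\cdot,t_i)$ and damping factors $\alpha_{i,k}$. If $i<N$, stop after $m_i$ steps and put $x^{i+1,0}=x^{i,m_i}$. If $i=N$, continue indefinitely.

**Theorem 2.** *Assume that*

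1) *$A:C\times[0,1]\to R^{n\times n}$ is continuous;*

2) *$x(t)$ is a continuous curve, and $x(t)$ solves $VI(C,H(\cdot,t))$ for each $t\in[0,1]$;*

3) *for each $t$, the matrix $G(t)$ is positive definite and $A(x(t),t)-G(t)$ is positive semi-definite;*

4) *there are $b\in(0,1)$ and $\delta>0$ such that the remainder*
$$R(y,t)=H(x(t),t)-H(y,t)-A(y,t)(x(t)-y)$$
*satisfies*
$$\|\tilde G(t)^{-1}R(y,t)\|_{G(t)}\le b\,\|y-x(t)\|_{G(t)}$$
*whenever $t\in[0,1]$, $y\in C$ and $\|y-x(t)\|<\delta$;*

5) *$0<\alpha\le\alpha_{i,k}\le1$.*

*Then there is $h>0$ such that, for every partition* (4) *of mesh at most $h$ and all $m_i\ge1$, Algorithm 2 is well defined and $x^{N,k}\to x(1)$ geometrically as $k\to\infty$.*

This contains [4, Theorem 2]. That theorem assumes in addition that $H$ and $G$ are continuous and that 4) holds for all pairs of points of $C$ near $x(t)$. It concludes convergence for some partition and some $m_i$.

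*Proof.* Put $\theta=\sqrt b$ and $q=1-\alpha(1-\theta)<1$, and define

$$|z|_t=\|z\|_{A(x(t),t)},\qquad d(y,t)=|y-x(t)|_t .$$

By 3), $|z|_t\ge\|z\|_{G(t)}>0$ for $z\ne0$. Since $|z|_t$ is continuous in $(z,t)$, compactness gives $c>0$ with $|z|_t\ge c\|z\|$ for all $z$ and $t$.

The continuous functions $A$ and $d$ are uniformly continuous on bounded subsets of $C\times[0,1]$. On the tube

$$T=\{(y,t)\in C\times[0,1]:\ d(y,t)\le\rho\}$$

we have $\|y-x(t)\|\le\rho/c$. We can therefore fix $\rho\in(0,c\delta)$ so small that $\|A(y,t)-A(x(t),t)\|\le(1-\theta)c^2$ on $T$. Then

$$\langle z,A(y,t)z\rangle\ge\theta|z|_t^2,\qquad (y,t)\in T,\ z\in R^n. \tag{5}$$

As $T$ is bounded, we can next fix $h>0$ such that

$$d(y,s)\le d(y,t)+(1-q)\rho,\qquad (y,t)\in T,\ s\in[0,1],\ |s-t|\le h. \tag{6}$$

Consider one step at parameter $t$ from a point $y$ with $(y,t)\in T$. By (5) and the Lemma, the subproblem has a unique solution $u$. For $e=u-x(t)$, we use (5), then (3), then (2) with 4) and 3):

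$$\theta|e|_t^2\le\langle e,A(y,t)e\rangle\le\langle e,R(y,t)\rangle\le\theta^2\,|e|_t\,d(y,t).$$

Thus $d(u,t)\le\theta\,d(y,t)$. For $a\in[\alpha,1]$, the new point $y^+=(1-a)y+au$ lies in $C$ and satisfies

$$d(y^+,t)\le(1-a+a\theta)\,d(y,t)\le q\,d(y,t). \tag{7}$$

We now show by induction that $d(x^{i,0},t_i)\le\rho$. For $i=1$ this follows from (6), because $d(x(0),0)=0$. If it holds for $i$, then by (7) all steps at node $i$ are defined and $d(x^{i,k},t_i)\le q^k\rho$. For $i<N$, since $m_i\ge1$, (6) gives

$$d(x^{i+1,0},t_{i+1})\le q\rho+(1-q)\rho=\rho .$$

At the last node we obtain $\|x^{N,k}-x(1)\|\le q^k\rho/c$. Q.E.D.

Hypothesis 2) can be verified for the two homotopies of [4, Theorems 3 and 4] by one computation. For $x^0\in C$, these are

$$H(x,t)=f(x)+(t-1)f(x^0), \tag{8}$$

$$H(x,t)=tf(x)+(1-t)(x-x^0). \tag{9}$$

**Theorem 3.** *Let $f:C\to R^n$ be continuous and let $r>0$. Assume one of the following:*

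a) *$H$ is given by* (8), *and $f$ is strongly monotone with constant $r$;*

b) *$H$ is given by* (9), *$f$ is monotone, and a solution $x^*$ of $VI(C,f)$ satisfies $\langle x-x^*,f(x)-f(x^*)\rangle\ge r\|x-x^*\|^2$ for all $x\in C$.*

*Then $VI(C,H(\cdot,t))$ has a unique solution $x(t)$ for each $t\in[0,1]$. The curve $x(t)$ is continuous and starts at $x^0$.*

*Proof.* Theorem 1 gives existence and uniqueness except in case b) with $t=1$. There, any solution $x$ satisfies $\langle x-x^*,f(x)-f(x^*)\rangle\le0$ by (1), so $x=x^*$. Also $H(x^0,0)=0$, so $x(0)=x^0$.

Fix $t$ and put $e=x(s)-x(t)$. Adding the variational inequalities at $s$ and $t$ gives $\langle e,H(x(s),s)\rangle\le\langle e,H(x(t),t)\rangle$. Hence

$$\mu(s)\|e\|^2\le\langle e,H(x(s),s)-H(x(t),s)\rangle\le\|e\|\,\|H(x(t),t)-H(x(t),s)\|.$$

Here $\mu(s)=r$ in case a). In case b), $\mu(s)=1-s$ if $t<1$, and $\mu(s)=sr+1-s$ if $t=1$. As $s\to t$, the factor $\mu(s)$ has a positive limit and the last norm tends to zero. So $e\to0$. Q.E.D.

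Together, Theorems 2 and 3 give [4, Theorem 5].

**Theorem 4.** *Assume that*

1) *$f$ is continuously differentiable and strongly monotone on an open convex set containing $C$;*

2) *$x^0\in C$, $H$ is given by* (8) *or* (9), *and $A=\partial_xH$;*

3) *$0<\alpha\le\alpha_{i,k}\le1$.*

*Then the solutions of $VI(C,H(\cdot,t))$ are unique and form a continuous curve starting at $x^0$. For every sufficiently fine partition and all $m_i\ge1$, Algorithm 2 is well defined and converges to the solution of $VI(C,f)$.*

*Proof.* Theorems 1 and 3 supply the curve. Let $r$ be the constant of strong monotonicity and put $\beta=\min\{r,1\}$. Differentiation gives $\langle z,f'(y)z\rangle\ge r\|z\|^2$, so hypothesis 3) of Theorem 2 holds with $G(t)=\beta I$. Moreover,

$$R(y,t)=\int_0^1\big[A(y+\sigma(x(t)-y),t)-A(y,t)\big](x(t)-y)\,d\sigma .$$

By uniform continuity of $A$ on bounded subsets of $C\times[0,1]$, there is $\delta>0$ such that $\|R(y,t)\|\le\frac\beta2\|y-x(t)\|$ whenever $y\in C$ and $\|y-x(t)\|<\delta$. This is hypothesis 4) with $b=\frac12$, so Theorem 2 applies. Q.E.D.

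## § 3. Inexact Iteration

*Algorithm 3.* From $v^k\in C$, put $A_k=A(v^k)$. Let $u^{k+1}$ approximate the solution $y^{k+1}$ of $VI\big(C,\,f(v^k)+A_k(\,\cdot-v^k)\big)$, and put

$$v^{k+1}=(1-\alpha_k)v^k+\alpha_ku^{k+1}.$$

As in [4], the points $v^k$ are required to lie in $C$. This is automatic if $v^0$ and all $u^k$ do.

**Theorem 5.** *Let $x^*$ solve $VI(C,f)$. Assume that there are constants $\alpha>0$ and $\lambda<1$ such that, for every $k$,*

1) *$l_k\|z\|\le\|z\|_{A_k}\le L_k\|z\|$ for all $z$, where $A_k$ is positive definite and $l_k>0$;*

2) *$\|\tilde A_k^{-1}[f(x^*)-f(v^k)-A_k(x^*-v^k)]\|_{A_k}\le\lambda_k\|v^k-x^*\|_{A_k}$, where $\lambda_k\ge0$;*

3) *$\lambda_kL_k/l_k\le\lambda$ and $\alpha\le\alpha_k\le1$.*

*If $\delta_k=\|u^{k+1}-y^{k+1}\|\to0$, then $v^k\to x^*$.*

This is [4, Theorem 6] without the assumptions that $f$ is continuous and $\inf l_k>0$. The proof is the usual argument for approximate contractions [2, § 12.2].

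*Proof.* Put $d_k=\|v^k-x^*\|$ and $q=1-\alpha(1-\lambda)\in[0,1)$. By (3), (2) and hypothesis 2),

$$\|y^{k+1}-x^*\|_{A_k}\le\lambda_k\|v^k-x^*\|_{A_k}.$$

Hence $\|y^{k+1}-x^*\|\le\lambda d_k$, and the triangle inequality gives

$$d_{k+1}\le(1-\alpha_k)d_k+\alpha_k(\lambda d_k+\delta_k)\le qd_k+\delta_k .$$

Let $\varepsilon>0$. For all large $k$ we have $\delta_k\le(1-q)\varepsilon$, and so $d_{k+1}-\varepsilon\le q(d_k-\varepsilon)$. Therefore $\limsup d_k\le\varepsilon$. Q.E.D.

*Remark.* The proof in [4] derives a perturbed variational inequality for $u^{k+1}$ and then needs $\|A_k(u^{k+1}-y^{k+1})\|\to0$. This does not follow from the hypotheses. Take $C=R$, $f(x)=x^{1/3}$, $A(v)=v^{-2/3}$ for $v>0$, and $\alpha_k=1$, with iterates $v^{2j}=8^{-j}$ and $v^{2j+1}=4^{-j}$. Then $y^{k+1}=0$, and the hypotheses hold with $\lambda_k=0$ and $l_k=L_k=A_k^{1/2}\ge1$. Yet $A_{2j}\delta_{2j}=1$ for all $j$. The proof above avoids this step.

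## References

[1] G. Stampacchia, Variational inequalities, in: A. Ghizzetti, ed., *Theory and Applications of Monotone Operators*, Proc. NATO Advanced Study Institute, Venice, 1968, 101–192.

[2] J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[3] J. S. Pang, D. Chan, Iterative methods for variational and complementarity problems, *Math. Programming*, **24** (1982), 284–313.

[4] Z.-Y. You, S.-Q. Zhu, On global convergence and approximate iteration of the linear approximation method for solving variational inequalities, *J. Comput. Math.*, **4** (1986), 289–297.

[5] J. H. Avila, The feasibility of continuation methods for nonlinear equations, *SIAM J. Numer. Anal.*, **11** (1974), 102–122.

[6] Yu. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

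[7] Q. Tran Dinh, C. Savorgnan, M. Diehl, Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization, arXiv:1109.2800.

[8] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, V. M. Veliov, An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities, *SIAM J. Control Optim.*, **51** (2013), 1823–1840.

[9] A. Bernstein, E. Dall'Anese, Asynchronous and distributed tracking of time-varying fixed points, arXiv:1804.09768.

[10] H. Hadiji, S. Sachs, C. Guzmán, Tracking solutions of time-varying variational inequalities, arXiv:2406.14059.
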